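# MAXIMUM LIKELIHOOD BY MARKOVIAN STOCHASTIC ALGORITHMS WHEN ERGODICITY IS ONLY ASSUMED AT THE ROOT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of solving the likelihood equation of a $d$-parameter exponential family by Markov chain simulation. Existing finite-time guarantees require fast mixing wherever the algorithm may go. We show that fast mixing at the solution is enough. We assume that each kernel preserves its Gibbs distribution and is Lipschitz in the parameter for the Hellinger distance, as the Gibbs sampler is. We also assume an upper bound on the norm of the root and a lower bound on its Fisher information. If the chain at the root mixes in $\tau$ steps from every state, then, for fixed $d$, the root can be computed in order $\tau^{1+d/2}$ steps, up to logarithms and a fixed power of a condition number. Elsewhere the chains may be arbitrarily slow and may produce false roots. These are eliminated by a selection rule whose cost is polynomial in $d$ and which evaluates no likelihood. The exponent $1+d/2$ is optimal among all algorithms which access the energy by evaluating it.

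## 1. Introduction

The samplers used for Gibbs distributions are exponentially slow on a large part of the parameter space. The parameter to be estimated may nevertheless lie where simulation is easy. This paper asks whether, in that case, the slow region has to be paid for.

Let $\Omega$ be a finite set, $\nu$ a positive function on $\Omega$, and $H:\Omega\to\mathbb R^d$. Set

$$\pi_\theta(x)=\nu(x)\,e^{-\langle\theta,H(x)\rangle}/Z_\theta. \tag{1}$$

Given the observed value $\bar H$ of the statistic, let $f=H-\bar H$. The log-likelihood $l(\theta)=-\langle\theta,\bar H\rangle-\log Z_\theta$ is concave, with gradient $h(\theta)=\pi_\theta f$. We look for the root $\hat\theta$ of $h$. For each $\theta$ we can simulate a Markov kernel $P_\theta$ which preserves $\pi_\theta$. The *cost* of an algorithm is the number of simulated transitions.

The classical method is

$$\theta_{n+1}=\theta_n+\frac{\gamma_{n+1}}{k_n}\sum_{k=1}^{k_n}f(Y^{n+1,k}), \tag{2}$$

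where the chain $Y^{n+1,\cdot}$ has kernel $P_{\theta_n}$ and starts where the previous one stopped. In machine learning it is called persistent contrastive divergence [15]. Younes [17] showed that metastable states can make (2) diverge, and that almost sure convergence holds when $k_n$ is adapted to the ergodicity rate at $\theta_n$. Truncations and expanding projections give other asymptotic convergence theorems [1, 2].

Finite-time bounds, such as those of [3, 9], assume ergodicity estimates which are uniform over the set where the iterates live. The result closest to ours is that of Domke [5], who maximizes the likelihood in polynomial time over a *known convex set of rapidly mixing parameters*. The algorithms of [7, 14] likewise assume that sampling or counting is available over a whole range of parameters. Without any such assumption, and for growing $d$, the problem is intractable unless NP = RP [4, 11].

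We assume ergodicity at the single, unknown, point $\hat\theta$. The difficulty is then the presence of *false roots*. At a wrong parameter, the chain may stay for an exponential time in a metastable phase in which $f$ has mean zero. Restarting (2) from many points will find the true root, but it will find the false ones too. Comparing their likelihoods, as in [6], requires ratios of partition functions across regions where we cannot simulate.

We show that the true root can be recognized without this comparison. Take a population of chains in equilibrium at $\hat\theta$, and run it with another parameter $\theta$. Then either the mean of $\langle\theta-\hat\theta,f\rangle$ moves away from zero, or this statistic stays frozen along the trajectories. Both events can be observed. The chain at $\hat\theta$, on the other hand, brings *any* population to equilibrium. We therefore examine the candidates in turn, always starting from the population left by the last accepted one. The true root is accepted when its turn comes, and no false root is accepted afterwards.

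The proof starts from the one-step case of Jarzynski's identity [8], which also underlies annealed importance sampling [12]. In those works the identity serves to estimate a ratio of partition functions, which we never do. The perturbation and Robbins–Monro estimates below are classical. To our knowledge, the selection rule, the resulting bound in terms of the mixing time at the root, and the matching lower bound are new.

Section 2 gives a simple model with a false root. Sections 3 to 5 contain the hypotheses, the convergence theorems and their proofs. Section 6 discusses the hypotheses, and sections 7 and 8 establish the optimality of the exponent.

## 2. Examples

**2.1. Gibbs fields.** Let $\Omega=F^S$ with $F$ and $S$ finite. Let $P_\theta$ be the Gibbs sampler, which resamples one uniformly chosen site from its conditional law. This covers Ising and Potts models on arbitrary graphs, texture models and exponential random graphs. In these applications $N=|S|$ is large, while $d$ is often small.

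**2.2. A false root.** Let $\Omega=\{-1,1\}^N$, with $N$ a multiple of 20, and let $s(x)=N^{-1}\sum_ix_i$. Take

$$\nu=1,\qquad H=-N\,G(s),\qquad G(s)=s^2/2+s/4.$$

This is the Curie–Weiss model in a field, with unknown inverse temperature. The observation $x_0$ has $s(x_0)=-0.9$, and $\bar H=H(x_0)$. Note that $G(-0.9)=G(0.4)$. Put

$$\theta_+=\frac{\operatorname{artanh}0.4}{0.65}\simeq0.65,\qquad \theta_-=\frac{\operatorname{artanh}0.9}{0.65}\simeq2.26 .$$

**Proposition 1.** *As $N\to\infty$, $\hat\theta\to\theta_+$. At $\hat\theta$, the Gibbs sampler mixes in $O(N\log N)$ steps and the variance of $H$ is of order $N$.*

*However, there are $c,C>0$ with the following property for large $N$. Start (2) from $x_0$, with $|\theta_0-\theta_-|\le c$, gains $\gamma_n\le c/N$ and $k_n\ge CN$. Then, with probability at least $1-e^{-cN}$, the iterates stay in $[2,3]$ during the first $e^{cN}$ transitions.*

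*Proof.* One transition changes $s$ by at most $2/N$, with conditional mean $v_\theta(s)/N+O(N^{-2})$, where $v_\theta(s)=\tanh(\theta(s+1/4))-s$.

For $0<\theta<1$, $v_\theta$ has a unique zero $s_+(\theta)$. It is positive, increases with $\theta$, and equals $0.4$ at $\theta_+$. By Laplace's method, $s$ has Gaussian fluctuations of order $N^{-1/2}$ around $s_+(\theta)$, locally uniformly in $\theta$. This gives the limit of $\hat\theta$ and the order of the variance. The mixing bound follows from path coupling [10], since $\theta_+<1$.

At $(\theta_-,-0.9)$ we have $v=0$ and $\partial_sv<-1/2$. Hence there is a branch of zeros $s_-(\theta)$ on an interval $J=[\theta_--a,\theta_-+a]\subset[2,3]$. Implicit differentiation shows that $F(\theta)=G(-0.9)-G(s_-(\theta))$ is strictly decreasing, and $F(\theta_-)=0$. Choose $a$ and $a'$ so that, for $\theta\in J$, we have $|s_-(\theta)+0.9|\le a'$, and $\partial_sv_\theta\le-1/2$ on $\{|s+0.9|\le4a'\}$.

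Fix a small $\delta>0$. By Azuma's inequality, outside an event of probability $e^{-cN}$, the martingale part of $s$ varies by at most $\delta$ on every interval of at most $N$ steps before time $e^{cN}$. Consider a block of (2) which starts with $\theta_n\in J$ and $|s+0.9|\le2a'$. Compare $s$ with the solution of $\dot s=v_{\theta_n}(s)$ on successive intervals of $N$ steps. Gronwall's lemma and the contraction give, after $t$ steps,

$$|s-s_-(\theta_n)|\le3a'e^{-t/2N}+O(\delta).$$

For $C$ large, the block therefore ends with $|s+0.9|\le2a'$, and its average of $f/N$ is $F(\theta_n)+O(\delta)$. For $\delta$ small, the update points towards $\theta_-$ whenever $|\theta_n-\theta_-|\ge a/2$. Its size is at most $c\le a/2$, so $\theta_{n+1}\in J$. □

The false root $\theta_-$ is the limit of the pseudo-likelihood estimate, which is the usual starting point. Projections on a set containing $[2,3]$ change nothing. A run started near $\theta_+$ would succeed, and the problem is to know which run to believe.

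## 3. Hypotheses

We write $\|\cdot\|$ for the total variation distance $\sup_A|\mu(A)-\mu'(A)|$, and for the operator norm of a matrix. Let $I(\theta)=-\nabla h(\theta)$ be the covariance matrix of $H$ under $\pi_\theta$. The mixing time, possibly infinite, is

$$t(\theta)=\min\Big\{k\ge1:\ \max_x\|P_\theta^k(x,\cdot)-\pi_\theta\|\le1/4\Big\}.$$

**3.1. Hypotheses on the kernels.**

**Hypothesis (H0)** *For all $\theta$, $\pi_\theta P_\theta=\pi_\theta$.*

**Hypothesis (H1)** *For all $x,\theta,\theta'$,*

$$\sum_y\Big(\sqrt{P_\theta(x,y)}-\sqrt{P_{\theta'}(x,y)}\Big)^2\le L^2|\theta-\theta'|^2 .$$

Neither reversibility nor irreducibility is required. The Gibbs sampler satisfies (H1) if changing one site changes $H$ by at most $L$. Indeed, the left side is at most the Kullback divergence, which is at most $L^2|\theta-\theta'|^2/8$ by convexity and Hoeffding's lemma.

**3.2. Hypotheses at the root.** We assume that $h$ has a root $\hat\theta$.

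**Hypothesis (H2)** *$t(\hat\theta)\le\tau$, for an integer $\tau$.*

**Hypothesis (H3)** *$I(\hat\theta)\succeq\sigma^2\,\mathrm{Id}$, with $\sigma>0$.*

We set

$$r=\frac1{32L\sqrt\tau},\qquad \kappa=\max\Big(2,\frac1{r\sigma}\Big). \tag{3}$$

The length $r$ is our unit of accuracy. By lemma 2 below, if $|\theta-\hat\theta|\le\varepsilon r$ with $\varepsilon\le1$, then $l(\theta)\ge l(\hat\theta)-2\varepsilon^2$. The number $\kappa$ is a condition number. For a field on $N$ sites with $L=O(1)$, $\sigma^2$ of order $N$ and $\tau=O(N\log N)$, we have $\kappa=O(\sqrt{\log N})$.

Except in corollary 1, the algorithms know $L$, $\tau$ and $\sigma$. In sections 4 and 5, $c$ and $C$ denote positive absolute constants, and $\varepsilon,\alpha\in(0,1]$.

## 4. Convergence theorems

**4.1. The selection rule.** A *population* is an element $X=(X_1,\dots,X_m)$ of $\Omega^m$. A bar denotes the average over its $m$ indices. Let

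$$g=\frac{rf}{1+r|f|},$$

so that $|g|\le1$. The rule receives candidates $\theta_1,\dots,\theta_M$, in any order, and starts from any population $X$. For $j=1,\dots,M$:

1. Draw $Y_i$ from $P^k_{\theta_j}(X_i,\cdot)$, independently for $i=1,\dots,m$.
2. *Accept* $\theta_j$ if
$$\big|\overline{f(Y)}\big|\le\eta/r\qquad\text{and}\qquad\big\|\overline{g(X)f(Y)^{\mathsf T}}\big\|\le\eta/r. \tag{4}$$
3. If $\theta_j$ is accepted, replace $X$ by $Y$. Otherwise keep $X$.

The output is the **last** accepted candidate, or $\theta_1$ if there is none. The first test in (4) is the likelihood equation. The second one checks that $f$ has decorrelated from its initial value.

We use the following values, with a small absolute constant $c_0$ and a large one $C_0$:

$$\eta=\frac{c_0\,\varepsilon}{d\,\kappa^{10}},\qquad m=\Big\lceil\frac{C_0d^2}{\eta^2}\log\frac{2dM}\alpha\Big\rceil,\qquad k=4\tau\Big\lceil\log\frac{8mM^2}\alpha\Big\rceil. \tag{5}$$

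**Theorem 1.** *Assume (H0) to (H3). If at least one candidate satisfies $|h(\theta_j)|\le\eta/(2r)$, then the output is within $\varepsilon r$ of $\hat\theta$ with probability at least $1-\alpha$.*

The cost is $Mmk$. Nothing is assumed about the other candidates or their mixing times.

**4.2. The global algorithm.** Let $K_1,\dots,K_M$ be closed convex sets. On each of them, we make a few independent runs of the projected algorithm

$$\theta_{n+1}=\Pi_K\Big(\theta_n+\frac a{n+1}f(X^{n+1})\Big),\qquad X^{n+1}\sim P_{\theta_n}^{k'}(X^n,\cdot). \tag{6}$$

We then submit all the final points to the selection rule. The values of $a$ and $k'$, and the number and length of the runs, are given in paragraph 5.5.

**Theorem 2.** *Assume (H0), (H1) and (H3). Let the sets $K_j$ have diameter at most $\rho r$, with $\rho\ge1$. Suppose that one of them, whose index is unknown, contains $\hat\theta$ and satisfies $t(\theta)\le\tau$ at each of its points. Then the output is within $\varepsilon r$ of $\hat\theta$ with probability at least $1-\alpha$, and the cost is at most*

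$$M\,\tau\,(d\kappa\rho)^C\,\varepsilon^{-2}\log^3\frac{2M}{\alpha\varepsilon}.$$

Taking small cubes for the $K_j$ gives our main result.

**Theorem 3.** *Assume (H0) to (H3), and $|\hat\theta|\le R$ for a known $R$. One can compute a point which is within $\varepsilon r$ of $\hat\theta$ with probability at least $1-\alpha$, at cost at most*

$$\tau\,\Big[\big(5+160\,RL\sqrt\tau\big)^d+\varepsilon^{-2}\Big]\,(d\kappa)^C\,\log^3\frac{2+R/r}{\alpha\varepsilon}. \tag{7}$$

Thus, for a Gibbs field on $N$ sites with a fixed number of parameters, the cost is polynomial in $N$ as soon as $R$, $L$, $1/\sigma$ and the mixing time *at the estimate itself* are. In the example of paragraph 2.2, it is $N^{3/2}$ up to logarithms.

**Corollary 1.** *Assume (H0), (H1), $t(\hat\theta)<\infty$, and that $I(\hat\theta)$ is invertible. For $j=1,2,\dots$, run the algorithm of theorem 3 with $\tau=R=2^j$, $\sigma=\alpha=2^{-j}$ and $\varepsilon=1$. The outputs converge almost surely to $\hat\theta$.*

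If valid values of $R$ and $\sigma$ are known, they may be kept fixed. The guarantee of theorem 3 then applies from the first stage at which $2^j\ge t(\hat\theta)$.

## 5. Proof

**5.1. Preamble.** Replace $\theta$ by $\theta/r$, and $(H,\bar H)$ by $(rH,r\bar H)$. This allows us to assume throughout this section that

$$r=1,\qquad L\sqrt\tau=1/32,\qquad I(\hat\theta)\succeq\kappa^{-2}\,\mathrm{Id}.$$

**5.2. Consequences of ergodicity at one point.**

**Lemma 1.** *Let $t(\theta_0)\le\tau$.*

*a) If $|\theta-\theta_0|\le1$, then $\|P_\theta^{4\tau p}(x,\cdot)-\pi_\theta\|\le4^{-p}$ for all $x$ and all $p\ge1$. In particular, $t(\theta)\le4\tau$.*

*b) If $|v|\le1$, then $\Phi(v):=\pi_{\theta_0}e^{\langle v,f-h(\theta_0)\rangle}\le2$. Moreover, $\|I(\theta_0)\|\le2$.*

*Proof.* By submultiplicativity, $\|P_{\theta_0}^{4\tau}(x,\cdot)-\pi_{\theta_0}\|\le1/16$. Let $A$ be the Hellinger affinity between the laws of the paths of length $4\tau$ from $x$, under $\theta$ and under $\theta_0$. Summing over one step at a time, (H1) gives

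$$A\ge(1-L^2/2)^{4\tau}\ge1-2\tau L^2.$$

The total variation distance between these laws is thus at most $\sqrt{2(1-A)}\le1/16$. Hence

$$\|P_\theta^{4\tau}(x,\cdot)-\pi_{\theta_0}\|\le1/8\quad\text{for all }x. \tag{8}$$

Any two rows of $P_\theta^{4\tau}$ are therefore within $1/4$ of each other. With (H0), this proves a).

Averaging (8) over $x\sim\pi_\theta$ gives $\|\pi_\theta-\pi_{\theta_0}\|\le1/8$. By (1),

$$\big(\Phi(v)\Phi(-v)\big)^{-1/2}=\sum_x\sqrt{\pi_{\theta_0-v}(x)\,\pi_{\theta_0+v}(x)}\ge1-\|\pi_{\theta_0-v}-\pi_{\theta_0+v}\|\ge3/4 .$$

Since $\Phi\ge1$ by Jensen's inequality, $\Phi(v)\le16/9$. The bound on $I(\theta_0)$ follows from $z^2\le e^z+e^{-z}-2$. □

**Lemma 2.** *There are numbers $b=c\kappa^{-2}\le1/2$ and $\lambda=c\kappa^{-4}d^{-1/2}\le1$ such that, with $B=\{\theta:|\theta-\hat\theta|\le b\}$:*

*a) For $\theta\in B$ and every unit vector $e$, $\pi_\theta\exp(|\langle e,f\rangle|/2)\le4$.*

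*b) For every $\theta\in\mathbb R^d$, with $D=|\theta-\hat\theta|$,*

$$\langle h(\theta),\hat\theta-\theta\rangle\ge\frac{D\min(D,b)}{2\kappa^2}.$$

*c) For $\theta\in B$, $\pi_\theta(gf^{\mathsf T})\succeq4\lambda\,\mathrm{Id}$.*

*d) If $|\theta-\hat\theta|\le\varepsilon$, then $l(\hat\theta)-l(\theta)\le2\varepsilon^2$.*

*Proof.* Apply lemma 1 at $\hat\theta$. We have $\pi_\theta=\pi_{\hat\theta}\,e^{\langle\hat\theta-\theta,f\rangle}/\Phi(\hat\theta-\theta)$ and $\Phi\ge1$. This gives a) on the whole ball of radius $1/2$.

On this ball, the directional derivatives of $e^{\mathsf T}I(\theta)e$ are third cumulants, so they are bounded by an absolute constant. Hence $I(\theta)\succeq\frac12\kappa^{-2}\mathrm{Id}$ on $B$ if $c$ is small. For $\theta=\hat\theta+De$, the left side of b) equals $D\int_0^De^{\mathsf T}I(\hat\theta+ue)e\,du$, which proves b).

For c), let $V=\langle e,f\rangle$. By the Cauchy–Schwarz inequality and a),

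$$\frac1{4\kappa^4}\le(\pi_\theta V^2)^2\le\pi_\theta\Big(\frac{V^2}{1+|f|}\Big)\,\pi_\theta\big(V^2(1+|f|)\big)\le C\sqrt d\;e^{\mathsf T}\pi_\theta(gf^{\mathsf T})e .$$

Finally, $l(\hat\theta)-l(\theta)=\log\Phi(\hat\theta-\theta)$. Part d) follows from lemma 1 b) and the inequality $e^{\varepsilon z}-1-\varepsilon z\le\varepsilon^2(e^z+e^{-z}-2)$. □

We now fix $c_0$ in (5) so that

$$\eta\le\lambda^2b/20\qquad\text{and}\qquad3\kappa^2\eta\le\min(\varepsilon,b/2). \tag{9}$$

**5.3. The effect of a wrong parameter.** The next lemma is the only information we use about kernels far from the root. It involves no ergodicity and no moment bound.

**Lemma 3.** *Let $\theta,\theta'$ be arbitrary, and let $Q$ be a kernel which preserves $\pi_{\theta'}$. Let $(X_i,Y_i)$, $i\le m$, be independent pairs with $X_i\sim\pi_\theta$ and $Y_i\sim Q(X_i,\cdot)$. Put $W_i=\langle\theta-\theta',f(Y_i)-f(X_i)\rangle$. With probability at least $1-e^{-m\eta^2}$,*

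$$\overline{\log\cosh(W/2)}\le\tfrac12\overline W+\eta^2 . \tag{10}$$

*Proof.* Let $u=\langle\theta-\theta',f\rangle$. By (1), $\pi_\theta(x)e^{u(x)}=Z\pi_{\theta'}(x)$ for a constant $Z$. Therefore

$$\mathbf Ee^{-W_i}=Z\sum_{x,y}\pi_{\theta'}(x)Q(x,y)e^{-u(y)}=Z\sum_y\pi_{\theta'}(y)e^{-u(y)}=1,$$

which is Jarzynski's identity. Since $e^{-W/2}\cosh(W/2)=(1+e^{-W})/2$, the product $\prod_ie^{-W_i/2}\cosh(W_i/2)$ has expectation 1. Markov's inequality gives (10). □

Inequality (10) says that if the mean of $u$ does not increase, then $u$ hardly changes along most trajectories. The two tests in (4) exploit this.

**Lemma 4.** *Let $\theta,\theta'$ and two populations $X,Y$ satisfy (4) and (10). Assume also that*

$$\big|\overline{f(X)}\big|\le\eta\qquad\text{and}\qquad\overline{g(X)f(X)^{\mathsf T}}\succeq3\lambda\,\mathrm{Id}. \tag{11}$$

*Then $|\theta-\theta'|<b/2$.*

*Proof.* Write $\theta-\theta'=De$ with $|e|=1$. The first conditions in (4) and (11) give $\overline W\le2\eta D$. Since $|g|\le1$, the second ones give

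$$\overline{|W|}\ge-\overline{\langle e,g(X)\rangle W}=D\,e^{\mathsf T}\Big(\overline{g(X)f(X)^{\mathsf T}}-\overline{g(X)f(Y)^{\mathsf T}}\Big)e\ge(3\lambda-\eta)D\ge2\lambda D .$$

By Jensen's inequality and (10),

$$\log\cosh(\lambda D)\le\eta D+\eta^2.$$

Suppose that $D\ge b/2$. The ratio $\log\cosh(\lambda D)/D$ increases with $D$, and $\log\cosh z\ge z^2/3$ on $[0,1]$. Hence

$$\lambda^2b/6\le\eta+2\eta^2/b\le2\eta,$$

which contradicts (9). □

**5.4. Proof of theorem 1.** We realize stage $j$ by independent random maps $F_{j,1},\dots,F_{j,m}$ from $\Omega$ to $\Omega$, with $F_{j,i}(x)\sim P^k_{\theta_j}(x,\cdot)$. The maps of different stages are independent. Let $X^j$ be the population at the beginning of stage $j$, and $Y^j=F_j(X^j)$ the proposed one.

Call $j$ *regular* if $\theta_j\in B$. This is a deterministic property. For regular $j$, lemma 1 a) shows that the law of $Y^j$, given the past, is within

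$$m\,4^{-k/4\tau}\le\alpha/(8M^2) \tag{12}$$

of $\pi_{\theta_j}^{\otimes m}$. We introduce two families of events.

For regular $j$, let $E_j$ be the event that the three quantities

$$\big|\overline{f(Y^j)}-h(\theta_j)\big|,\qquad\big\|\overline{g(X^j)(f(Y^j)-h(\theta_j))^{\mathsf T}}\big\|,\qquad\big\|\overline{g(Y^j)f(Y^j)^{\mathsf T}}-\pi_{\theta_j}(gf^{\mathsf T})\big\|$$

are at most $\eta/2$. Condition on the past, and suppose that $Y^j$ has exactly the law $\pi_{\theta_j}^{\otimes m}$. Each coordinate or matrix entry is then an average of $m$ independent centered variables. By lemma 2 a), their sub-exponential norms are bounded by an absolute constant. Bernstein's inequality [16], at level $\eta/(2d)$, and (12) give

$$\mathbf P(E_j^c)\le6d^2e^{-cm\eta^2/d^2}+\alpha/(8M^2).$$

For regular $j$ and any $j'>j$, let $E_{j,j'}$ be the event that (10) holds for the parameters $(\theta_j,\theta_{j'})$ and the populations $(Y^j,F_{j'}(Y^j))$. This event is defined whether or not $\theta_j$ is accepted, so no conditioning on acceptance occurs. Since $F_{j'}$ is independent of $Y^j$, lemma 3 and (12) give

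$$\mathbf P(E_{j,j'}^c)\le e^{-m\eta^2}+\alpha/(8M^2).$$

There are at most $M^2$ events in all. For $C_0$ large, they hold simultaneously with probability at least $1-\alpha$. We assume that they do, and conclude in three steps.

*(i) Some regular candidate is accepted.* Let $|h(\theta_j)|\le\eta/2$. Lemma 2 b) gives $\min(|\theta_j-\hat\theta|,b)\le\kappa^2\eta<b$, so $j$ is regular. On $E_j$, both tests in (4) succeed, whatever $X^j$ is.

*(ii) An accepted regular candidate is accurate.* If $j$ is regular and accepted, then $E_j$ gives $|h(\theta_j)|\le3\eta/2$. By lemma 2 b) and (9),

$$|\theta_j-\hat\theta|\le3\kappa^2\eta\le\min(\varepsilon,b/2).$$

Moreover, $Y^j$ satisfies (11), by acceptance, $E_j$ and lemma 2 c).

*(iii) The next accepted candidate is again regular.* Let $j$ be regular and accepted, and let $j'$ be the next accepted index. Then $X^{j'}=Y^j$ and $Y^{j'}=F_{j'}(Y^j)$. On $E_{j,j'}$, lemma 4 gives $|\theta_{j'}-\theta_j|<b/2$. With (ii), this implies $\theta_{j'}\in B$.

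By (i) and (iii), the last accepted candidate is regular. By (ii), it is within $\varepsilon$ of $\hat\theta$. □

**5.5. Proof of theorem 2.** Let $K$ be the distinguished set. Since it contains $\hat\theta$, (H2) holds. By lemma 1 b), $\|I\|\le2$ on $K$. For $\theta\in K$ we thus have

$$|h(\theta)|\le2|\theta-\hat\theta|,\qquad\pi_\theta|f|^2\le\Gamma:=2d+4\rho^2 .$$

Lemma 2 b) gives $\langle h(\theta),\hat\theta-\theta\rangle\ge\mu|\theta-\hat\theta|^2$ on $K$, with $\mu=b/(2\kappa^2\rho)$. In (6), we take $a=1/\mu$ and make $n_1$ iterations, where

$$n_1=\lceil64\,\Gamma/(\mu\eta)^2\rceil,\qquad k'=4\tau\lceil\log(4n_1)\rceil.$$

Suppose first that $X^{n+1}$ is drawn exactly from $\pi_{\theta_n}$. As in [13], the mean square error $\delta_n=\mathbf E|\theta_n-\hat\theta|^2$ satisfies

$$\delta_{n+1}\le\Big(1-\frac2{n+1}\Big)\delta_n+\frac\Gamma{\mu^2(n+1)^2}.$$

By induction, $\delta_n\le\Gamma/(\mu^2n)$ for $n\ge1$. Hence $|\theta_{n_1}-\hat\theta|\le\eta/4$, and so $|h(\theta_{n_1})|\le\eta/2$, with probability at least $3/4$.

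By lemma 1 a), the actual run can be coupled with this ideal one, with failure probability at most $n_14^{-k'/4\tau}\le1/4$. Each run on $K$ therefore succeeds with probability at least $1/2$.

We make $\lceil\log_2(2/\alpha)\rceil$ runs on every set. With probability at least $1-\alpha/2$, the resulting list satisfies the hypothesis of theorem 1. We apply that theorem conditionally on the list, with $\alpha/2$ in place of $\alpha$. Each candidate costs $n_1k'+mk$ transitions, which gives the stated bound. □

**5.6. Proof of theorem 3 and corollary 1.** Cover the ball of radius $R$ by the cubes of a grid of mesh $d^{-1/2}$. These cubes have diameter 1. By comparison of volumes, at most $(\sqrt{2\pi e}\,(1+R))^d\le(5+5R)^d$ of them meet the ball.

On a cube containing $\hat\theta$, lemma 1 a) gives $t(\theta)\le4\tau$. We apply theorem 2 with $4\tau$ in place of $\tau$. This halves the unit of length and at most doubles $\kappa$, and we have $\rho=2$. With accuracy parameter 1 and failure probability $\alpha/2$, we obtain a point within $1/2$ of $\hat\theta$.

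The ball of radius $1/2$ around this point contains $\hat\theta$, and $t(\theta)\le4\tau$ on it. A second application of theorem 2, to this single set, gives accuracy $\varepsilon$. Returning to the original units yields (7).

In corollary 1, the hypotheses of theorem 3 hold for all large $j$. The corresponding radii $r$ tend to zero, and the failure probabilities are summable. The Borel–Cantelli lemma concludes. □

## 6. Remarks

**6.1. Models with many parameters.** Only the parameters which affect ergodicity need to be searched. Write $\theta=(\beta,\xi)$, with $\beta\in\mathbb R^{d_0}$ and $\xi$ in a known box containing $\hat\xi$. Suppose that $t(\hat\beta,\xi)\le\tau$ for all $\xi$ in the box. Take for the $K_j$ the products of this box with cubes of diameter $r$. By lemma 1 a) and theorem 2, the cost is exponential in $d_0$ only, and polynomial in $d$ and in the diameter of the box.

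For instance, consider an Ising model with unknown temperature and $N$ unknown bounded fields. It has $d_0=1$, provided that the sampler at the estimated temperature mixes rapidly for all such fields.

**6.2. Other samplers.** Hypothesis (H1) is used only to obtain (8). It can be replaced by $\|P_\theta(x,\cdot)-P_{\theta'}(x,\cdot)\|\le L|\theta-\theta'|$, which the Metropolis algorithm satisfies. The same proofs then work with $r=1/(64L\tau)$. The first term in the bracket of (7) is still $(5+5R/r)^d$, now of order $\tau^d$.

**6.3. The exponential form is needed.** Theorem 3 does not extend to the general equation $\pi_\theta f(\theta,\cdot)=0$ considered in [17]. Let $\Omega=\{0,1\}$, $\theta\in[-2,2]$ and $\hat\theta\in\{-1,1\}$. For a small $\delta>0$, set

$$f(\theta,0)=\theta-\theta^3,\qquad f(\theta,1)=\hat\theta-\theta,$$

$$P_\theta(0,1)=\delta,\qquad P_\theta(1,0)=\delta^2+\tfrac12\big(1-2|\theta-\hat\theta|\big)_+^2 .$$

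Within distance $1/2$ of $\hat\theta$, both values of $f$ have the sign of $\hat\theta-\theta$. Elsewhere, $\pi_\theta(1)\ge1-\delta$. Thus $\hat\theta$ is the unique root, and it is globally attracting. The constants in (H1) and (H2) do not depend on $\delta$. Yet simulations started from state 0 need order $1/\delta$ transitions to see state 1, and until then they carry no information about $\hat\theta$.

**6.4. Mixing from one initial state is not enough.** Let $\Omega$ consist of a state $o$ and the four pairs $(s,u)\in\{-1,1\}^2$. Put

$$H(o)=\bar H=0,\qquad H(s,u)=u,\qquad\nu(o)=\delta^2,\qquad\nu(s,u)=w_se^{su},$$

where $(w_1,w_{-1})$ is either $(1,\delta)$ or $(\delta,1)$. The root is $1+O(\delta)$ in the first case and $-1+O(\delta)$ in the second.

Choose $q_1(\theta)+q_{-1}(\theta)=1$, with $\sqrt{q_s}$ Lipschitz and $q_s=1$ near $s$. From $o$, the chain picks $s$ with probability $q_s(\theta)$ and draws $u$ from $\pi_\theta(\cdot\mid s)$. From $(s,u)$, it returns to $o$ with probability $q_s(\theta)\pi_\theta(o)/\pi_\theta(s)\le\delta$, and otherwise redraws $u$.

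This kernel is reversible. In both cases, the chain at the root, started from $o$, is within $O(\delta)$ of equilibrium after one step. But the kernels of the two cases differ by $O(\delta)$, so order $1/\delta$ transitions are needed to distinguish them by simulation. Hypothesis (H2) therefore cannot be weakened to mixing from the observed configuration.

## 7. Optimality of the exponent

We now allow algorithms to do more than simulate. Let $\Omega=\{0,1\}^N$ and $\nu=e^{-U}$. The algorithm knows $H$ and $\bar H$, and may evaluate the energy $U$ at any configurations, chosen adaptively. One step of the Gibbs sampler requires two evaluations, so theorem 3 applies in this setting. The setting also includes tempering, importance sampling and any other method based on values of the energy.

**Theorem 4.** *Fix $d\ge1$. There are $c_d,C_d>0$ such that the following holds for every sufficiently large power of two $n$. On $N=(d+2)n$ sites, there exist $H$, $\bar H$ and a family of energies whose Gibbs samplers satisfy (H0) to (H3) with*

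$$L=1,\qquad\sigma^2=n/5,\qquad\tau=\lceil C_d\,n\log n\rceil,\qquad|\hat\theta|\le2\sqrt d .$$

*Suppose that a randomized algorithm makes at most $q$ evaluations and, for each energy of the family, returns a point within $1/8$ of $\hat\theta$ with probability at least $2/3$. Then*

$$q\ge c_d\,\frac{\tau^{1+d/2}}{(\log\tau)^{1+d}} .$$

For these values, $\kappa=O(\sqrt{\log\tau})$, and theorem 3 solves every model with the same bounds in $O_d(\tau^{1+d/2}\log^C\tau)$ evaluations. The worst-case complexity of this class is therefore $\tau^{1+d/2}$, up to logarithms. In particular, no algorithm in this setting is polynomial in both $\tau$ and $d$.

## 8. Proof of theorem 4

Constants in this section may depend on $d$. We hide the equilibrium phase behind a small set of configurations, which the sampler finds quickly at the right parameter.

**8.1. The family.** A configuration is $(x^1,\dots,x^d,z,y)$, where each block belongs to $\{0,1\}^n$. Write $|y|$ for the number of ones of a block $y$. Let $H_a=|x^a|$ and $\bar H_a=n/2$, so that (H1) holds with $L=1$.

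Index the sites of $z$ by the group $\mathbb F_2^{\log_2n}$, and let $\Sigma(z)=\sum_{i:z_i=1}i$. Put $p(u)=1/(1+e^u)$. An energy is specified by a point $\vartheta\in[-1,1]^d$, a group element $\zeta$, and a word $y^*$ with $|y^*|=n/2$. The *door* is the set

$$\mathcal D=\Big\{(x,z):\ \Sigma(z)=\zeta,\quad\big||x^a|-np(\vartheta_a)\big|\le2\sqrt{n\log n}\ \text{ for all }a\Big\}.$$

The *level* of a configuration is

$$\ell=\begin{cases}-|y|&\text{if }y=y^*,\text{ or if }y\le y^*\text{ coordinatewise and }(x,z)\in\mathcal D,\\ \ \ |y|&\text{otherwise.}\end{cases}$$

The lowest level is attained exactly on $\mathcal S=\{y=y^*\}$. We define

$$U=n^2\ell-\mathbf 1_{\mathcal S}\,\langle\vartheta,f\rangle .$$

**8.2. The root.** For $\theta\in[-2,2]^d$, we have $\pi_\theta(\mathcal S^c)\le e^{-n^2+O(n)}$. Given $\mathcal S$, the sites of $x$ and $z$ are independent, and those of $x^a$ have mean $p(\theta_a-\vartheta_a)$. On this cube,

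$$l(\theta)=\text{const}-n\sum_a\log\cosh\frac{\theta_a-\vartheta_a}2+O(e^{-n}).$$

By concavity, the root exists and $|\hat\theta-\vartheta|\le1/n$. Moreover, $I(\hat\theta)=\frac n4\mathrm{Id}+o(n)$, which gives (H3).

**8.3. The mixing time at the root.** Consider the idealized chain which always makes a flip that lowers $\ell$, never makes one that raises $\ell$, and otherwise follows the Gibbs sampler at $\hat\theta$. It differs from the true chain with probability at most $e^{-n}$ per step. Let $T=\lceil3N\log N\rceil$. In any given window of $T$ steps, every site is selected with probability $1-o(1)$. We follow the chain through four phases.

*Positive level.* A selected site of $y$ which equals 1 is set to 0. A site of $y$ can be set to 1 only if the level becomes negative. Hence $\ell\le0$ once all sites have been selected.

*Level zero.* Here $y=0$, and $(x,z)$ follows the Gibbs sampler of independent sites with means $p(\hat\theta_a)$ and $1/2$. Continue this free dynamics for $2T$ steps. Condition on a sequence of selected sites which covers every site by time $T$. At each later time, $|x^a|$ is then binomial. By Hoeffding's inequality, with probability $1-o(1)$, the conditions on $x$ in the definition of $\mathcal D$ hold at all times in $[T,2T]$.

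Split this interval into pairs of steps. Given the past, the first step of a pair flips the site $\Sigma(z)+\zeta$ of $z$ with probability $1/(2N)$, and then $\Sigma(z)=\zeta$. The second step selects a site in the support of $y^*$ with probability $n/(2N)$. There are order $n\log n$ pairs, so both events occur in some pair with probability $1-o(1)$. The level then becomes negative, if it was not already.

*Negative level, outside $\mathcal S$.* The pair $(x,z)$ cannot leave $\mathcal D$, and $y$ can only increase while staying below $y^*$. Each selected site in the support of $y^*$ is set to 1. The chain is therefore in $\mathcal S$ once all sites have been selected.

*Inside $\mathcal S$.* The chain stays in $\mathcal S$ and resamples independent sites. After $T$ steps, its law is within $o(1)$ of $\pi_{\hat\theta}(\cdot\mid\mathcal S)$.

From any state, the chain is thus in $\mathcal S$ at time $4T$ with probability $1-o(1)$. It follows that $t(\hat\theta)\le5T$ for large $n$, which is (H2).

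**8.4. The lower bound.** Draw $\vartheta$, $\zeta$ and $y^*$ independently and uniformly. The energy $U$ equals $U_0=n^2|y|$ unless $(x,z)\in\mathcal D$ or $y=y^*$. Since $|p'|\ge0.19$ on $[-1,1]$, a fixed configuration satisfies $U\ne U_0$ with probability at most

$$\omega=\frac1n\Big(11\sqrt{\frac{\log n}n}\Big)^d+\binom n{n/2}^{-1}.$$

Fix the random seed of the algorithm and run it on $U_0$, stopping it after $q$ evaluations. Its queries and its output do not depend on $(\vartheta,\zeta,y^*)$. Except with probability $q\omega$, the run on $U$ is identical. A fixed output lies within $1/8+1/n$ of $\vartheta$ with probability at most $1/4$. Averaging over the seed gives $2/3\le1/4+q\omega$. Hence

$$q\ge c_d\,n^{1+d/2}(\log n)^{-d/2}.$$

Since $n$ is of order $\tau/\log\tau$, this proves the theorem. □

## 9. Conclusion

For an exponential family of fixed dimension, with Lipschitz kernels and a nondegenerate root in a known ball, the cost of maximum likelihood is bounded in terms of the ergodicity at the root alone. The slow regions force a search, whose worst-case price is a factor $\tau^{d/2}$ for well-conditioned models. Their mixing times never enter the bound.

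We have not optimized the powers of $\kappa$, and the grid search is only realistic for small $d$. The selection rule is polynomial in $d$ and can be applied to candidates produced by any method. The energies of theorem 4 have long-range interactions, so a smaller exponent may hold for local fields. Finally, our bounds are exponential when the root itself lies in a region of exponentially slow mixing.

## References

[1] C. Andrieu, É. Moulines and P. Priouret (2005): Stability of stochastic approximation under verifiable conditions. *SIAM J. Control Optim.* 44, 283–312.

[2] C. Andrieu and M. Vihola (2014): Markovian stochastic approximation with expanding projections. *Bernoulli* 20, 545–585.

[3] Y. Atchadé, G. Fort and É. Moulines (2017): On perturbed proximal gradient algorithms. *J. Mach. Learn. Res.* 18.

[4] G. Bresler, D. Gamarnik and D. Shah (2014): Hardness of parameter estimation in graphical models. *NIPS*; arXiv:1409.3836.

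[5] J. Domke (2015): Maximum likelihood learning with arbitrary treewidth via fast-mixing parameter sets. *NIPS*; arXiv:1509.08992.

[6] C. J. Geyer and E. A. Thompson (1992): Constrained Monte Carlo maximum likelihood for dependent data. *J. Roy. Statist. Soc. B* 54, 657–699.

[7] D. G. Harris and V. Kolmogorov (2020): Parameter estimation for Gibbs distributions. arXiv:2007.10824.

[8] C. Jarzynski (1997): Nonequilibrium equality for free energy differences. *Phys. Rev. Lett.* 78, 2690–2693.

[9] B. Karimi, B. Miasojedow, É. Moulines and H.-T. Wai (2019): Non-asymptotic analysis of biased stochastic approximation scheme. *COLT*.

[10] D. A. Levin and Y. Peres (2017): *Markov Chains and Mixing Times*, second edition. American Mathematical Society.

[11] A. Montanari (2015): Computational implications of reducing data to sufficient statistics. *Electron. J. Statist.* 9; arXiv:1409.3821.

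[12] R. M. Neal (2001): Annealed importance sampling. *Statist. Comput.* 11, 125–139.

[13] A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro (2009): Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.* 19, 1574–1609.

[14] M. Singh and N. K. Vishnoi (2014): Entropy, optimization and counting. *STOC*.

[15] T. Tieleman (2008): Training restricted Boltzmann machines using approximations to the likelihood gradient. *ICML*.

[16] R. Vershynin (2018): *High-Dimensional Probability*. Cambridge University Press.

[17] L. Younes (1999): On the convergence of Markovian stochastic algorithms with rapidly decreasing ergodicity rates. *Stochastics and Stochastics Reports* 65, 177–228.
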